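# Optimal Off-Policy Selection through Randomized Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-policy selection in contextual bandits: each candidate policy is scored from logged data, and the highest score wins. The usual scores are value estimates or lower confidence bounds. Their guarantees scale with the difficulty of *evaluating* a policy, which can far exceed the difficulty of *comparing* the candidates. We construct a randomized score that never sees the other candidates, yet matches the best rule designed for any given candidate set. Whenever some rule has worst-case expected regret $\varepsilon$, the score tuned to $\varepsilon$ has expected regret $\varepsilon$ up to logarithmic factors, with no overlap or moment assumption. We also determine, up to logarithms, how well a confidence bound of a given width can select. Tight bounds can lose a factor of order $\sqrt n$, while suitably loose ones are optimal.

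## 1 Introduction

A decision maker holds a log of contexts, actions and rewards produced by a *behavior policy*, together with a finite list of *target policies*, and wants to deploy the one with the largest expected reward. This situation arises whenever several versions of a recommender or a treatment rule must be compared without a new experiment.

Kuzborskij et al. (2021) cast this *best-policy selection* problem as the design of a *scoring function*: each candidate is scored on its own, and the top score wins. They proposed a lower confidence bound built on self-normalized importance weighting, and argued that tighter bounds should give better decisions. Much later work has pursued tighter bounds for the same purpose.

Selection, however, depends only on differences of values. Candidates are often variants of one another, so their importance weights can be heavy-tailed while the differences between their weights are small. A rule that sees the whole list can exploit this by estimating differences directly. A score has no second policy to subtract. This raises two questions. Can a score select as well as an unrestricted rule? And is a tight confidence bound the right score?

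**Contributions.** Our main result, stated in Section 3 and proved in Section 4, answers the first question positively. A single random ranking of all policies, tuned only to a target accuracy and a bound on the number of candidates, reaches that accuracy up to logarithms on every candidate set where any rule can. Section 5 answers the second question negatively, with matching upper and lower bounds on the trade-off between the width of a confidence bound and its regret. It also shows that the regret tail of our score cannot be improved over a wide range.

## 2 Notation and preliminaries

**Off-policy evaluation for contextual bandits.** An *instance* consists of a context distribution $P_X$, a behavior policy $\pi_b$ on a finite action set, and a reward kernel on $[0,1]$ with mean $r(x,a)$. The log $S=(X_k,A_k,R_k)_{k\le n}$ consists of independent copies of $(X,A,R)$, where $X\sim P_X$ and $A\sim\pi_b(\cdot|X)$. For a policy $\pi$ and a bounded function $h$, put
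$$v_h(\pi)=\mathbb E\sum_a\pi(a|X)h(X,a),\qquad W^\pi=\frac{\pi(A|X)}{\pi_b(A|X)},\qquad Y^\pi=W^\pi R .$$
The value of $\pi$ is $v(\pi)=v_r(\pi)$. We say that $\pi$ has *overlap* if $\pi(a|x)=0$ whenever $\pi_b(a|x)=0$, in which case $\mathbb EY^\pi=v(\pi)$. Let $\chi(\pi)=\mathbb E(W^\pi)^2$ if $\pi$ has overlap, and $\chi(\pi)=\infty$ otherwise. The letters $c$ and $C$ denote positive universal constants.

**Best-policy selection.** Given a finite candidate set $\Pi$, fix a maximizer $\pi^*$ of $v$ in $\Pi$ and let $\operatorname{gap}(\pi)=v(\pi^*)-v(\pi)$. Our benchmark is the minimax regret of this particular set,
$$\mathcal R(\Pi)=\inf_{\hat\pi}\ \sup_{\text{reward kernels}}\mathbb E\operatorname{gap}(\hat\pi).$$
The infimum runs over all randomized rules that map $S$ to a member of $\Pi$. These rules may know $P_X$, $\pi_b$ and $\Pi$.

A *score* is a measurable real function $s(\pi)=s(\pi;S,U)$ of one policy, the log, and a random seed $U$ shared by all policies. It does not depend on $\Pi$. Its regret $\operatorname{Reg}(s)$ is the largest gap among the maximizers of $s$ in $\Pi$. Our lower bounds allow the score to know $P_X$, $\pi_b$ and all parameters in the statements.

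**Classical estimation approaches.** The importance weighting (IW) estimate is $n^{-1}\sum_kY_k^\pi$. The self-normalized (SN) estimate is $\sum_kY^\pi_k/\sum_kW^\pi_k$, with $0/0=0$. They differ by at most $|1-n^{-1}\sum_kW_k^\pi|$. So if $\chi(\pi)\le V$, Chebyshev's inequality places each within $7\sqrt{V/n}$ of $v(\pi)$ with probability at least $0.9$. We call $\sqrt{V/n}$ the *evaluation error*. The benchmark $\mathcal R(\Pi)$ can be arbitrarily smaller.

## 3 An optimal scoring function

**Theorem 1.** *Fix $n\ge1$, $N\ge2$ and $\varepsilon\in(0,1/2]$, and let $s$ be the score of Algorithm 1. Consider any instance and any set $\Pi$ of at most $N$ policies such that either*

*(i) $\mathcal R(\Pi)\le\varepsilon$, or*

*(ii) every $\pi\in\Pi$ has overlap and $\mathbb E(Y^\pi-Y^{\pi^*})^2\le n\varepsilon^2$.*

*Let $G=\max\{\operatorname{gap}(\pi):\pi\in\Pi,\ s(\pi)\ge s(\pi^*)\}$, so that $\operatorname{Reg}(s)\le G$. Then, for all $t>0$,*
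$$\mathbb P(G>t)\le C\,\frac{\varepsilon}{t}\,\ln^{3/2}\!\Big(\frac N\varepsilon\Big)\ln\frac1\varepsilon ,
\qquad
\mathbb E\,G\le C\,\varepsilon\,\ln^{3/2}\!\Big(\frac N\varepsilon\Big)\ln^2\frac1\varepsilon .$$

**Comments.** Case (i) compares one ranking with every rule on every candidate set. The competitor knows the context distribution and all candidates, whereas $s(\pi)$ uses only $(Y^\pi_1,\dots,Y^\pi_n)$ and the seed.

Case (ii) gives an explicit rate. If the *differences* of weighted rewards have second moment at most $\sigma^2$, the expected regret is $\sigma/\sqrt n$ up to logarithms, even when every candidate's weights have infinite variance. The guarantees for pessimistic scores depend instead on the tails of $Y^{\pi^*}$ itself.

**Computation of the score.** If a reference candidate were available, we could robustly estimate each policy's advantage over it. We make every policy generate a noisy copy of itself, using shared randomness, so that similar policies usually generate the *same* copy. This copy serves as the reference.

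The tool is correlated sampling. Let $\mathcal P$ be a Poisson process of points $(z,T)$ in $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. For a center $o\in\mathbb R^d$, let $z_{\mathcal P}(o)$ be the location $z$ of the point that minimizes $Te^{\|z-o\|^2/2}$. For each fixed $o$, the minimizer exists and is unique almost surely, and $z_{\mathcal P}(o)\sim\mathcal N(o,I)$; see the proof of Lemma 2. We take $d=2n+1$ and identify $\mathbb R^d$ with $\mathbb R\times\mathbb C^n$.

Set
$$\ell=2\ln\frac N\varepsilon,\qquad \kappa=\frac{24\varepsilon}{\sqrt\ell},\qquad \omega=\frac1{n\kappa},\qquad \gamma=54\kappa\ell^2,\qquad J=\min\{j\ge0:2^{-j}<\gamma\}.$$
For $1\le j\le J$, put $\theta_j=2^{j-1}\gamma$ and $\beta_j=\theta_j/(4\ell)$. Note that $\ell\ge1$, $\theta_j\le1$ and $J\le\log_2(1/\varepsilon)$.

> **Algorithm 1.** Score of a policy $\pi$.
>
> *Seed:* independent copies $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal P$.
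>
> 1. Let $\varphi(\pi)=(e^{i\omega Y_k^\pi})_{k\le n}\in\mathbb C^n$ and $e_0(\pi)=0$.
> 2. For $j=1,\dots,J$, compute
> $$\big(\tau_j(\pi),\xi_j(\pi)\big)=z_{\mathcal P_j}\big(2^{j-1}\theta_j\,e_{j-1}(\pi),\ \beta_j\varphi(\pi)\big),$$
> $$e_j(\pi)=\frac{\kappa}{\beta_j}\sum_{k=1}^n\operatorname{Im}\Big(\varphi_k(\pi)\,\overline{\xi_{j,k}(\pi)}\Big).$$
> 3. Rank policies lexicographically by the key $\big(\tau_1(\pi),\dots,\tau_J(\pi),\lfloor e_J(\pi)/\gamma\rfloor\big)$.

Given the seed, there are countably many possible keys, say $K_1,K_2,\dots$. The ranking is therefore represented by the real score $s(\pi)=\sum_{m:\,K_m\le\operatorname{key}(\pi)}3^{-m}\in(0,1)$.

The vector $\xi_j$ is the noisy reference at level $j$. Among policies that share it, $e_j$ is twice as accurate as $e_{j-1}$. Policies that do not share it are ordered by $\tau_j$. Sampling $\tau_j$ *jointly* with $\xi_j$ is essential, because it makes a harmful disagreement a second-order event.

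## 4 Proof of Theorem 1

Write $D^\pi=Y^\pi-Y^{\pi^*}$ and $\xi_j(\pi^*)=\beta_j\varphi(\pi^*)+Z_j$. Given the log and the earlier levels, $Z_j$ is standard Gaussian in $\mathbb R^{2n}$. Whenever $\xi_j(\pi)=\xi_j(\pi^*)$, we have the decomposition
$$e_j(\pi)-e_j(\pi^*)=\underbrace{\kappa\sum_k\sin(\omega D^\pi_k)}_{\text{signal}}+\underbrace{\frac\kappa{\beta_j}\sum_k\operatorname{Im}\Big(\big(\varphi_k(\pi)-\varphi_k(\pi^*)\big)\overline{Z_{j,k}}\Big)}_{\text{noise}} .\tag{1}$$
We first control the bias and concentration of these terms. We then bound the probability of a harmful disagreement and combine the levels.

**Bias.** Assumption (i) is used only through the following two-point argument.

**Lemma 1.** *For every measurable $h$ with $|h|\le1$ and all $\pi,\pi'\in\Pi$,*
$$|v_h(\pi)-v_h(\pi')|\le24\,\mathcal R(\Pi)\max\Big\{1,\sqrt{n\,\mathbb Eh(X,A)^2}\Big\}.$$

*Proof.* Suppose first that $n\mathbb Eh^2\le1/4$, and consider Bernoulli rewards with means $(1\pm h)/2$. The Hellinger affinity of the two laws of the log is
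$$\big(\mathbb E\sqrt{1-h^2}\big)^n\ge1-n\mathbb Eh^2\ge3/4.$$
Their total variation distance is thus at most $\sqrt{1-9/16}<2/3$.

Let $\Omega=\max_\Pi v_h-\min_\Pi v_h$. The two gaps of any fixed candidate add up to $\Omega/2$. Hence the two expected regrets of any rule add up to at least $\Omega/6$, which gives $\Omega\le12\mathcal R(\Pi)$. For general $h$, apply this to $h/\max\{1,2\sqrt{n\mathbb Eh^2}\}$. ∎

We claim that every $\pi\in\Pi$ satisfies
$$n\,\mathbb E\min\{(\omega D^\pi)^2,1\}\le\ell,\qquad n\kappa\,\mathbb E\sin(\omega D^\pi)\le-\operatorname{gap}(\pi)+2\kappa\ell .\tag{2}$$
In case (ii), both bounds follow from $n\omega^2\mathbb E(D^\pi)^2\le\varepsilon^2/\kappa^2\le\ell$ and $|\sin x-x|\le x^2/2$.

In case (i), let $\Delta=W^\pi-W^{\pi^*}$. Let $h_0$ be $\omega\Delta$ clipped to $[-1,1]$ where $\pi_b>0$, and zero elsewhere. Put $Q=n\mathbb Eh_0^2$. Since $24\varepsilon=\kappa\sqrt\ell$, Lemma 1 gives
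$$\kappa Q\le\mathbb E[\Delta h_0]\le\kappa\sqrt\ell\,\max\{1,\sqrt Q\}.$$
Thus $Q\le\ell$. As $|D^\pi|\le|\Delta|$, this proves the first bound in (2).

For the second bound, write $\operatorname{sinc}x=(\sin x)/x$. Define
$$h=\mathbb E\big[R\big(1-\operatorname{sinc}(\omega\Delta R)\big)\mid X,A\big]$$
where $\pi_b>0$, and $h=r$ elsewhere. Then
$$v_h(\pi)-v_h(\pi^*)=-\operatorname{gap}(\pi)-n\kappa\,\mathbb E\sin(\omega D^\pi).$$
Because $|1-\operatorname{sinc}x|\le2\min\{|x|,1\}$, we have $|h/2|\le1$ and $n\mathbb E(h/2)^2\le Q\le\ell$. By Lemma 1, the left side is at most $2\kappa\ell$ in absolute value. This proves (2).

**Concentration.** Apply Chernoff's method with (2), using $e^x\le1+x+x^2$ on $[-1,1]$ and $e^x\le1+(e-1)x$ on $[0,1]$. For each $\pi$, each of the inequalities
$$\sum_k\sin(\omega D_k^\pi)\le n\,\mathbb E\sin(\omega D^\pi)+2\ell,\qquad \sum_k\min\{(\omega D^\pi_k)^2,1\}\le e\ell$$
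fails with probability at most $e^{-\ell}$. Also, $|e^{ix}-1|^2\le4\min\{x^2,1\}$. So, outside an event of probability $2Ne^{-\ell}$, all $\pi\in\Pi$ satisfy
$$\kappa\sum_k\sin(\omega D^\pi_k)\le-\operatorname{gap}(\pi)+4\kappa\ell,\qquad\|\varphi(\pi)-\varphi(\pi^*)\|^2\le16\ell .\tag{3}$$

Given a log satisfying (3), the noise in (1) is a centered Gaussian with variance at most $16\ell\kappa^2/\beta_j^2$. It exceeds
$$\sqrt{32}\,\kappa\ell/\beta_j\le23\kappa\ell^2/\theta_j$$
with probability at most $e^{-\ell}$.

Let $E_j$ be the event that (3) holds and that the noise is at most $23\kappa\ell^2/\theta_{j'}$ for all $\pi\in\Pi$ at every level $j'\le j$. This event is determined by the log and $\mathcal P_1,\dots,\mathcal P_j$. Moreover,
$$\mathbb P(E_J^c)\le(J+2)Ne^{-\ell}\le\varepsilon .$$

Call $\pi$ *tied through level $j$* if the first $j$ entries of its key equal those of $\pi^*$. Distinct Poisson points almost surely have distinct first coordinates, so such a policy also shares $\xi_1,\dots,\xi_j$ with $\pi^*$. Since
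$$4\kappa\ell+23\kappa\ell^2/\theta_j\le\gamma/(2\theta_j)=2^{-j},$$
decomposition (1) shows that on $E_j$,
$$e_j(\pi)-e_j(\pi^*)\le2^{-j}-\operatorname{gap}(\pi)\quad\text{for all $\pi$ tied through level $j$.}\tag{4}$$
This also holds for $j=0$, because gaps are at most one.

**Disagreement.** The next lemma is the core of the proof. Its second bound is quadratic in $\theta$.

**Lemma 2.** *Let $\theta\in(0,1]$. Fix a center $o^*$ and fewer than $N$ further centers $o_m=o^*+(p_m,q_m)$, where $p_m\le p$ and $\|q_m\|\le\theta/\sqrt\ell$. Let $F$ be the event that some $z_{\mathcal P}(o_m)$ has a larger first coordinate than $z_{\mathcal P}(o^*)$. Then*
$$\mathbb P(F)\le21\,\theta\ \text{ if }p=\theta,\qquad\qquad \mathbb P(F)\le3\,\theta^2/|p|\ \text{ if }p<0 .$$

*Proof.* By translation invariance, take $o^*=0$. Divide each $T$ by the standard Gaussian density at its location. By the Poisson mapping theorem, the rescaled times $T_1<T_2<\cdots$ form a unit-rate process, and their locations $z_1,z_2,\dots$ are independent standard Gaussians, independent of the times. A center $o$ selects the minimizer of $T_ke^{-\langle o,z_k\rangle}$. In particular, $z_{\mathcal P}(0)=z_1$.

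Write $z_k-z_1=(Z,Z')$, where $Z$ is the first coordinate, and let $\Gamma=\max\{0,\max_m\langle q_m,Z'\rangle\}$. On $F$, some $k\ge2$ satisfies
$$Z>0\qquad\text{and}\qquad T_k\le T_1e^{pZ+\Gamma}.$$
Given $(T_1,z_1)$, the remaining times form a unit-rate process on $(T_1,\infty)$ with independent Gaussian locations. We bound $\mathbb P(F)$ by the expected number of such $k$. Since $\mathbb ET_1=1$,
$$\mathbb P(F)\le\mathbb E\big[(e^{pZ+\Gamma}-1)_+\mathbf 1\{Z>0\}\big],\tag{5}$$
where now $Z\sim\mathcal N(0,2)$ and $Z'\sim\mathcal N(0,2I)$ are independent.

The variable $\Gamma$ is a maximum of at most $N$ centered Gaussians with variances at most $2\theta^2/\ell$. Hence $\mathbb Ee^{\ell\Gamma/\theta}\le Ne^\ell\le e^{2\ell}$, and Jensen's inequality gives $\mathbb Ee^{\Gamma/\theta}\le e^2$.

If $p=\theta$, use $e^{\theta x}-1\le\theta e^x$ for $x\ge0$. Then (5) is at most
$$\theta\,\mathbb Ee^Z\,\mathbb Ee^{\Gamma/\theta}\le e^3\theta\le21\theta.$$

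If $p<0$, bound the density of $Z$ by $1/(2\sqrt\pi)$ and integrate over $0<Z<\Gamma/|p|$. Then (5) is at most
$$\frac{\mathbb E[e^\Gamma-1-\Gamma]}{2\sqrt\pi\,|p|}\le\frac{\theta^2\,\mathbb Ee^{\Gamma/\theta}}{2\sqrt\pi\,|p|}\le\frac{3\theta^2}{|p|},$$
where the first inequality compares the power series term by term. ∎

**Combining the levels.** Fix $t\in[2\gamma,1]$ and $1\le j\le J$. Condition on the log and the first $j-1$ levels, and suppose $E_{j-1}$ holds. Consider the candidates with gap above $t$ that are tied through level $j-1$.

By (3) and (4), their centers at level $j$ satisfy the hypotheses of Lemma 2 with $\theta=\theta_j$ and $p_m\le\theta_j(1-2^{j-1}t)$. We bound the probability that one of them has $\tau_j(\pi)>\tau_j(\pi^*)$.

- If $2^{j-1}t\le2$, take $p=\theta_j$. The probability is at most $21\theta_j\le42\gamma/t$.
- If $2^{j-1}t>2$, take $p=-2^{j-2}\theta_jt$. The probability is at most $3\theta_j/(2^{j-2}t)=6\gamma/t$.

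It remains to consider a candidate that is tied through level $J$ and has $s(\pi)\ge s(\pi^*)$. It satisfies $e_J(\pi)>e_J(\pi^*)-\gamma$. On $E_J$, inequality (4) then gives $\operatorname{gap}(\pi)<\gamma+2^{-J}<2\gamma\le t$.

Therefore $\mathbb P(G>t)\le42J\gamma/t+\varepsilon$. Since $\varepsilon\le\gamma$ and $G\le1$, we obtain
$$\mathbb P(G>t)\le(42J+2)\,\gamma/t\qquad\text{for all }t>0,$$
the bound being trivial for $t<2\gamma$. Substituting $\gamma=1296\,\varepsilon\ell^{3/2}$ and $J\le\log_2(1/\varepsilon)$ proves the tail bound. Integrating it over $t\in[\varepsilon,1]$ proves the bound on $\mathbb EG$. ∎

## 5 Related work and baseline confidence bounds

The use of confidence bounds for off-policy decisions goes back to Bottou et al. (2013), Thomas et al. (2015) and Swaminathan and Joachims (2015). We follow the scoring formulation of Kuzborskij et al. (2021). Stronger guarantees have since come from implicit exploration (Gabbianelli et al., 2024), logarithmic smoothing (Sakhi et al., 2024) and betting (Ryu et al., 2025). The last gives regret of order $\sqrt{\operatorname{Var}(Y^{\pi^*})/n}+1/n$, up to logarithms. These guarantees do not improve when the candidates are close to one another. Xiao et al. (2021) showed that index rules are nearly minimax optimal for finite-armed bandits, where the candidates have independent samples.

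Rules that see several candidates can estimate differences (Bottou et al., 2013; Jeunen and Ustimenko, 2024). In heavy-tailed learning, this idea underlies min-max estimators and tournaments (Audibert and Catoni, 2011; Lugosi and Mendelson, 2020), as well as the chaining estimator of Bartl and Mendelson (2025). Minimizers of separately computed robust risks were analyzed by Brownlees et al. (2015) and Mathieu and Minsker (2021), under variance assumptions on the individual losses. To our knowledge, no earlier score has the guarantee of Theorem 1.

Several ingredients of our construction are borrowed:

- Correlated sampling is due to Broder (1997) and Kleinberg and Tardos (2002). We use the Poisson form of Li and El Gamal (2018).
- Kindler et al. (2008) used it for dimension-free rounding, and Bun et al. (2023) used it to make private algorithms replicable.
- Bahmani (2021) built robust mean estimators from the empirical characteristic function.
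- Lemma 1 is a standard testing argument, close to those of Wang et al. (2017) and Ma et al. (2022).

The new elements are the use of a shared sample as a reference policy, the ordered coupling of Lemma 2, and the recursion over levels.

### 5.1 Confidence bounds as scores

The score of Algorithm 1 does not estimate the value. We now determine the cost of requiring that it does. Proofs for the rest of this section are in Appendix A.

Fix $V\ge4$, and let $\eta=\sqrt{V/n}$ be the evaluation error. Call a candidate set *admissible* if $|\Pi|\le N$, $\mathcal R(\Pi)\le\varepsilon$, and $\chi(\pi)\le V$ for all $\pi\in\Pi$. Define
$$\Phi(\lambda)=\varepsilon+\min\Big\{\frac{\eta}{\lambda^3},\ \frac{\sqrt n\,\varepsilon}{\lambda^2}\Big\},\qquad N_0=2000\,(n+1/\varepsilon)^2 .$$

**Theorem 2.** *Let $0<\varepsilon\le\eta$, $\lambda\ge1$ and $\lambda\eta\le1/40$.*

*(a) Let $N\ge N_0$. Suppose a score satisfies $\mathbb P(|s(\pi)-v(\pi)|\le\lambda\eta)\ge0.9$ for every instance and every $\pi$ with $\chi(\pi)\le V$. Then, on some instance and some admissible set,*
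$$\mathbb E\operatorname{Reg}(s)\ge c\,\Phi(\lambda).$$

*(b) For every $N\ge2$ and $x>0$, there is a score $s'$ with the following properties on every instance:*

- *For each $\pi$, we have $s'(\pi)\le v(\pi)$ with probability at least $1-e^{-x}$.*
- *For each $\pi$ with $\chi(\pi)\le V$, we have $s'(\pi)\ge v(\pi)-(3\lambda+2x)\eta$ with probability at least $1-e^{-x}$.*
- *On every admissible set, $\mathbb E\operatorname{Reg}(s')\le C\,\Phi(\lambda)\ln^{7/2}(N/\varepsilon)$.*

Part (a) applies to IW, to SN, and to any confidence bound whose width is of order $\eta$. It forces regret of order $\min\{\eta,\sqrt n\,\varepsilon\}$. The first term is the cost of evaluating the candidates separately. The second is the cost of ignoring the data, since Lemma 1 bounds every gap by $24\sqrt n\,\varepsilon$.

For example, take $V=4$ and $\varepsilon=1/n$. Every bound of width $O(n^{-1/2})$ has worst-case expected regret of order at least $n^{-1/2}$, although regret $1/n$ is possible. Up to logarithms, a confidence bound can reach regret $1/n$ exactly when it is allowed width $n^{-1/3}$.

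### 5.2 The tail of the regret

The tail bound in Theorem 1 decays only like $\varepsilon/t$. Over a wide range, no score does better.

**Theorem 3.** *Let $N\ge N_0$ and $\varepsilon\le t\le\frac1{28}\min\{\varepsilon^{2/3},\sqrt n\,\varepsilon\}$. For every score, there are an instance and a set $\Pi$ with $|\Pi|\le N$ and $\mathcal R(\Pi)\le\varepsilon$ such that*
$$\mathbb P(\operatorname{Reg}(s)\ge t)\ge\frac{\varepsilon}{550\,t}.$$

## 6 Conclusions and future work

Scoring candidates one at a time costs only logarithmic factors in expected regret, on every candidate set. Requiring the score to be a tight confidence bound can cost a polynomial factor, and Theorem 2 determines that cost up to logarithms.

**Computation and tuning.** These results are statistical. We do not give a polynomial-time implementation of the sampling step, and the score takes $\varepsilon$ and $N$ as inputs. The constants and logarithmic powers are not optimized. The power of $\ln N$ would matter for off-policy learning over very large classes.

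**Markov decision processes.** Case (ii) of Theorem 1 uses only independent copies of variables $Y^\pi$ with means $v(\pi)$. It therefore applies unchanged to importance-weighted episodes with returns in $[0,1]$. Whether a score can also match rules that exploit the Markov property is open.

## Appendix A Additional proofs

### A.1 Proof of Theorem 2(b)

Let $\lambda'=\min\{\lambda,\sqrt{\eta/\varepsilon}\}\ge1$, $b=\lambda'\eta$ and $H=n\eta/\lambda'$. Start from the logarithmic smoothing bound of Sakhi et al. (2024),
$$s_0(\pi)=\frac Hn\Big(\sum_k\ln\big(1+Y^\pi_k/H\big)-x\Big).$$
Let $s$ be the score of Algorithm 1, and let $U'$ be an independent uniform variable on $[0,1]$. Define
$$s'(\pi)=b\Big(\big\lfloor s_0(\pi)/b+U'\big\rfloor-U'-1+s(\pi)\Big).$$
Then $s_0-2b\le s'\le s_0$. The score $s'$ ranks policies first by their cell in a randomly shifted grid of width $b$, and within a cell by $s$.

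**Coverage and width.** We always have $\mathbb E[1+Y^\pi/H]\le e^{v(\pi)/H}$. Markov's inequality gives $s_0(\pi)\le v(\pi)$ with probability at least $1-e^{-x}$.

If $\chi(\pi)\le V$, then $\mathbb E(1+Y^\pi/H)^{-1}\le1-v(\pi)/H+V/H^2$. So, with the same probability,
$$s_0(\pi)\ge v(\pi)-V/H-2Hx/n .$$
Since $V/H=b$ and $H/n\le\eta$, the first two properties follow.

**Regret.** Write $Y^*=Y^{\pi^*}$ and $h=\mathbb E[RY^*/(H+Y^*)\mid X,A]$. Then $0\le h\le1$ and $n\mathbb Eh^2\le nV/H^2=\lambda'^2$. By Lemma 1,
$$H\,\mathbb E\Big[\frac{H+Y^\pi}{H+Y^*}-1\Big]=-\operatorname{gap}(\pi)-\big(v_h(\pi)-v_h(\pi^*)\big)\le-\operatorname{gap}(\pi)+24\varepsilon\lambda'.$$
Apply Markov's inequality to the product of these ratios over the log, and use $\varepsilon\lambda'\le\eta/\lambda'$. With probability at least $1-Ne^{-\ell}\ge1-\varepsilon$, all candidates satisfy
$$s_0(\pi)-s_0(\pi^*)\le a-\operatorname{gap}(\pi),\qquad a=(24+\ell)\,\eta/\lambda'.$$

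Fix such a log. The probability over $U'$ that some candidate lies in a higher cell than $\pi^*$ is at most $a/b$. Any such candidate has gap at most $\min\{a,24\sqrt n\,\varepsilon\}$. Every other maximizer of $s'$ has $s(\pi)\ge s(\pi^*)$, and hence gap at most $G$. Therefore
$$\mathbb E\operatorname{Reg}(s')\le\varepsilon+\mathbb EG+(24+\ell)^2\min\Big\{\frac\eta{\lambda'^3},\frac{\sqrt n\,\varepsilon}{\lambda'^2}\Big\}.$$
If $\lambda'<\lambda$, then $\eta/\lambda'^3\le\varepsilon$. So the minimum is at most $\Phi(\lambda)$ in both cases, and Theorem 1 completes the proof. ∎

### A.2 The hard instances

Fix integers $M,L\ge1$ and numbers $\alpha\in(0,1/2]$ and $\mu\in(0,1]$. Context $0$ has probability $1/2$, and each $x\in\{1,\dots,M\}$ has probability $1/(2M)$. The actions are $+$, $-$ and $\circ$.

For $g\in\{-L,\dots,L\}^M$, $u\in[0,1]$ and $x\ge1$, set
$$\pi_b(\pm|0)=\tfrac12,\qquad\pi_b(\pm|x)=\tfrac\alpha2,\qquad\pi_{g,u}(\pm|0)=\tfrac{1\pm u}2,\qquad\pi_{g,u}(\pm|x)=\tfrac\mu2\big(1\pm\tfrac{g_x}L\big).$$
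The remaining mass goes to $\circ$. Given labels $y\in\{\pm1\}^M$, the reward is one for action $+$ in context $0$ and for action $y_x$ in context $x$. All other rewards are zero. Direct calculation gives
$$v(\pi_{g,u})=\frac{1+u+\mu}4+\frac{\mu\langle g,y\rangle}{4LM},\qquad\chi(\pi_{g,u})\le2+\frac{\mu^2}\alpha,\tag{6}$$
$$\mathbb E\big(W^{\pi_{g,u}}-W^{\pi_{g',u'}}\big)^2=\frac{(u-u')^2}2+\frac{\mu^2\|g-g'\|^2}{2\alpha L^2M}.\tag{7}$$

Let $I$ be the set of contexts $x\ge1$ in which $+$ or $-$ was logged. It does not depend on $y$, and $\mathbb E|I|\le n\alpha/2$. The log depends on $y$ only through $y_I$.

A *neighbor* of $\pi_{g,u}$ is obtained by changing at most one coordinate of $g$. If $\Pi$ consists of a policy $\pi^+$ and some neighbors of a policy $\pi^-$, then
$$\mathcal R(\Pi)\le\sqrt{\mathbb E(W^{\pi^+}-W^{\pi^-})^2/n}+\mu/M.\tag{8}$$
Indeed, choosing between $\pi^+$ and $\pi^-$ by IW has expected regret at most the first term. Under any rewards, replacing $\pi^-$ by a neighbor changes its value by at most $\mu/(2M)$. This error enters once in the output and once in the benchmark.

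### A.3 Proof of Theorem 2(a)

It suffices to prove a lower bound for each term of $\Phi$ separately.

**The first term.** Take $M=L=1$, $\alpha=1/(2n)$, $\mu=\varepsilon/2$ and $\Pi=\{\pi_{1,0},\pi_{-1,0}\}$. Under any rewards, the two values differ by less than $\varepsilon$. Also $\chi\le2+n\varepsilon^2/2\le V$, so $\Pi$ is admissible. Lemma 1, with $h(1,\pm)=\pm1$ and $h=0$ elsewhere, gives $\mathcal R(\Pi)\ge\varepsilon/48$.

**The second term.** Put $b=\lambda\eta$ and
$$L=1,\qquad\mu=40b,\qquad\alpha=2\mu^2/V,\qquad m=5n\alpha=16000\lambda^2,$$
$$d=\min\{\sqrt n\,\varepsilon,\ \mu/(4m)\},\qquad M=40n+\lceil4/\varepsilon\rceil .$$
For $g\in\{\pm1\}^M$ and $u\in[0,2md]$, let $\Pi_{g,u}$ contain $\pi_{g,u+d}$ and the $M$ policies $\pi_{g',u}$, where $g'$ is $g$ with one sign flipped.

This set is admissible by (6)–(8). Since $m\le5n/2$, we have $M\ge4\mu/d$. So every candidate other than $\pi_{g,u+d}$ has gap at least $d/4-\mu/(2M)\ge d/8$.

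We build a path of policies on a single log. The score must decrease from one end of the path to the other, although each step is an improvement within some $\Pi_{g,u}$.

*The path.* Draw the contexts and actions, which determine $I$. Independently draw uniform signs $\zeta_x$, uniform times $T_x\in[0,1]$, and $u_0$ uniform on $[0,md]$. Generate the logged rewards from the labels $\zeta$. For $t\in[1/2,1]$, let $\sigma^t_x=-1$ if $T_x\le t$ and $\sigma_x^t=1$ otherwise. Define
$$(g^t_x,y^t_x)=\begin{cases}(\zeta_x\sigma^t_x,\ \zeta_x)&x\in I,\\(\zeta_x,\ \zeta_x\sigma_x^t)&x\notin I.\end{cases}$$
The two cases give the same law. Hence, for each fixed $t$, the pair $(g^t,y^t)$ is independent of the contexts and actions, and the log is a sample from the instance with labels $y^t$.

As $t$ increases from $1/2$ to $1$, the vector $g^t$ flips at most $|I|$ coordinates, one at a time. Start at $\pi_{g^{1/2},u_0}$ and increase $u$ by $d$ at each flip.

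Let $\bar u$ be an independent uniform variable on $[0,2md]$. Condition on everything except $u_0$, and suppose $|I|\le m$. At any given step, the value of $u$ then has density at most twice that of $\bar u$. We call this the *density bound*.

*Some step lowers the score.* Discard the following events:

- $|I|>m$. This has probability at most $0.1$, by Markov's inequality.
- $\langle g^{1/2},y^{1/2}\rangle<-M/2$. This has probability at most $4/M\le0.1$.
- The first policy's score misses its value under $y^{1/2}$ by more than $b$. This has probability at most $0.1$.
- $|I|\le m$, and the last policy's score misses its value under $y^1$ by more than $b$. This has probability at most $0.2$, by the density bound.

We have $\langle g^1,y^1\rangle=-M$. On the remaining event, (6) shows that the first score exceeds the last by at least
$$\mu/8-md/4-2b\ge b/2>0.$$
Thus, with probability at least $1/2$, we have $|I|\le m$ and some step strictly lowers the score.

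*Counting these steps.* Let $B_t$ be the event that some member of $\Pi_{g^t,\bar u}$ scores strictly above $\pi_{g^t,\bar u+d}$.

Consider the step that flips $x$. The density bound lets us replace the value of $u$ before this step by $\bar u$, at the cost of a factor of two. The joint law of $(g^t,S,U)$ given $T_x=t$ equals its law given $T_x\le t$, an event of probability $t$. Summing over $x$,
$$\frac12\le2\int_{1/2}^1\frac1t\sum_x\mathbb P\big(x\in I,\ |I|\le m,\ B_t\big)\,dt\le2m\int_{1/2}^1\frac{\mathbb P(B_t)}t\,dt .$$
Therefore $\mathbb P(B_t)\ge1/(4m)$ for some $t$. By averaging, the same bound holds for some fixed values of $(g^t,y^t,\bar u)$. On that instance,
$$\mathbb E\operatorname{Reg}(s)\ge\frac d{32m}\ge c\min\Big\{\frac\eta{\lambda^3},\frac{\sqrt n\,\varepsilon}{\lambda^2}\Big\}.\qquad∎$$

### A.4 Proof of Theorem 3

We use the following inequality of Talagrand (1993). Let $B\subseteq\{0,1\}^k$ have uniform measure $\beta$. For $z\in B$, let $h_B(z)$ count the neighbors of $z$ outside $B$, and let $h_B=0$ off $B$. Then
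$$\mathbb E\sqrt{h_B}\ge\sqrt2\,\beta(1-\beta).$$

**Lemma 3.** *Let $P$ be a product measure on a finite product space with at most $m$ coordinates, where $m\ge1$. Let $A_1$ be the set of points within Hamming distance one of $A$. If $P(A)\ge1/2$, then $P(A_1)\ge\frac12+\frac1{6\sqrt m}$.*

*Proof.* Put $a=P(A)$. Draw two independent points from $P$, and form the cube whose vertices take each coordinate from one of the two points. A uniform vertex and its antipode are independent samples from $P$.

Let $\beta$ be the fraction of vertices outside $A$. Given the cube, the probability that the vertex is in $A$ and its antipode is not is at most $\min\{\beta,1-\beta\}\le2\beta(1-\beta)$. Hence $\mathbb E[\beta(1-\beta)]\ge a(1-a)/2$.

Apply Talagrand's inequality to the vertices outside $A$, use $h_B\le m$, and average over the cube. This gives
$$P(A_1)\ge a+a(1-a)/\sqrt{2m}.$$
The right side increases in $a$, and the claim follows from its value at $a=1/2$. ∎

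**The instance.** Choose
$$m=128\,t^2/\varepsilon^2,\qquad\alpha=m/n,\qquad L=\lceil40m\rceil,\qquad\mu=4Lt,\qquad M=2L+\lceil2/\varepsilon\rceil .$$
The range of $t$ ensures that $\alpha\le1/2$ and $\mu\le164mt\le1$.

Draw uniform labels $y$. Independently draw a vector $f$ with independent coordinates of law
$$\nu(j)=L^{-1}\cos^2\!\big(\pi j/(2L)\big),\qquad|j|<L.$$
This is a discrete version of the density used by Kindler et al. (2008).

Let $\Pi$ consist of $\pi_{f+y,0}$ and all neighbors of $\pi_{f-y,0}$. Then $|\Pi|\le2+2LM\le N_0$. By (7) and (8),
$$\mathcal R(\Pi)\le t\sqrt{32/m}+1/M\le\varepsilon.$$
By (6), every candidate other than $\pi_{f+y,0}$ has gap at least $\mu(2M-2L)/(4LM)\ge t$.

**The selection error.** With probability at least $1/2$, we have $|I|\le m$. Condition on such a log and on the seed. The score is then a fixed function $s(w,z)$ of $w=g_I$ and $z=g_{I^c}$. Write $f\pm y=(w^\pm,z^\pm)$. The labels outside $I$ are still uniform, so $(z^+,z^-)$ is exchangeable and independent of $(w^+,w^-)$.

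Let $P^\pm$ be the law of $w^\pm$. The identity $\cos(a+b)+\cos(a-b)=2\cos a\cos b$ shows that $\nu$ and its unit shift have Hellinger affinity $\cos(\pi/(2L))$. Comparing both $P^+$ and $P^-$ with $\nu^{\otimes I}$ gives
$$\operatorname{TV}(P^+,P^-)\le2\sqrt{1-\cos^{2m}\!\big(\pi/(2L)\big)}\le\frac{\pi\sqrt m}L\le\frac1{12\sqrt m}.$$

Let $q(z)$ be the smallest median of $s(\cdot,z)$ under $P^+$. By exchangeability, $q(z^-)\ge q(z^+)$ with probability at least $1/2$. Fix such $z^\pm$, and put $A=\{w:s(w,z^-)\ge q(z^-)\}$. Lemma 3 and the last display give
$$P^-(A_1)\ge\frac12+\frac1{12\sqrt m}.$$

Also, $s(w^+,z^+)\le q(z^+)$ with probability at least $1/2$. This event and $\{w^-\in A_1\}$ therefore occur together with probability at least $1/(12\sqrt m)$. When they do, a neighbor of $\pi_{f-y,0}$ scores at least as high as $\pi_{f+y,0}$, so the regret is at least $t$.

The overall probability is at least $1/(48\sqrt m)\ge\varepsilon/(550t)$. By averaging, this bound holds for some fixed $(f,y)$. ∎

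## References

J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 2011.

S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli*, 2021.

D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

L. Bottou et al. Counterfactual reasoning and learning systems: the example of computational advertising. *JMLR*, 2013.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

C. Brownlees, E. Joly, and G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Annals of Statistics*, 2015.

M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. *ALT*, 2024.

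O. Jeunen and A. Ustimenko. Δ-OPE: off-policy estimation with pairs of policies. *RecSys*, 2024.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.

I. Kuzborskij, C. Vernade, A. György, and C. Szepesvári. Confident off-policy evaluation and selection through self-normalized importance weighting. *AISTATS*, 2021.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *JEMS*, 2020.

C. Ma, B. Zhu, J. Jiao, and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.

T. Mathieu and S. Minsker. Excess risk bounds in robust empirical risk minimization. *Information and Inference*, 2021.

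J. J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. *COLT*, 2025.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.

M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *GAFA*, 1993.

P. Thomas, G. Theocharous, and M. Ghavamzadeh. High-confidence off-policy evaluation. *AAAI*, 2015.

Y.-X. Wang, A. Agarwal, and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

C. Xiao et al. On the optimality of batch policy optimization algorithms. *ICML*, 2021.
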